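# Degree-tail thresholds of collapsed degree-corrected block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree correction is meant to stop a block model from reading hubs as communities. The collapsed model pays for the degree sequence with a prior, and that prior depends on the partition. We ask what the model returns on its own null network, a configuration model with power-law degrees of exponent $\gamma>2$. Under the degree-histogram prior of Peixoto (2017), the answer changes at two exponents. The maximum a posteriori, or minimum description length, partition has one community with high probability if and only if $\gamma\ge3$. For $\gamma<3$ it has at least $c\log n$ communities, on every network with these degrees. The posterior concentrates on one community if and only if $\gamma\ge4$. For $\gamma<4$ it concentrates on partitions with $n^{(4-\gamma)/(2\gamma+4)}$ communities, up to logarithmic factors. For $3\le\gamma<4$ the correct partition is therefore the most probable one, yet its probability is stretched-exponentially small. The uniform degree prior fails at every exponent, and a partition-invariant prior succeeds for every degree sequence.

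## 1 Introduction

The degree-corrected block model (Karrer and Newman, 2011) separates how many ties a node has from where those ties go. In its microcanonical form (Peixoto, 2017), the model with one community is the configuration model, which joins the half-edges of the nodes uniformly at random. A network rewired in this way keeps its hubs and has no communities. Returning one community on it is the most basic test that the model can be given.

The usual reason to expect the test to be passed is a compression bound: a network drawn from the one-community model is unlikely to have a much shorter description under any other model (Peixoto, 2023). That bound requires the degrees, too, to be drawn from the model's prior. A power-law degree sequence is not a typical draw, so extra communities may shorten the description of the degrees while explaining nothing about the ties.

Papamichalis and Ruane (2026) raise this issue. Their Proposition 4.11 shows that the uniform degree prior raises the evidence of a given cut along the degrees by an amount linear in the community size. For the histogram prior, the default in graph-tool, they observe a larger gain numerically. Their comparison concerns one cut and omits the partition prior. Under the histogram prior, the partition prior cancels the linear gain of a cut between degree values exactly, and terms of order $\sqrt n$ or smaller decide the outcome. This leads to our question: *how heavy must the degree tail be before the model invents communities, and how many does it invent?*

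We answer it with three results, none of which restricts the number of communities. First, Theorem 4.1 shows that the maximum a posteriori (MAP) partition is correct exactly when $\gamma\ge3$. Its failure below $3$ holds for every wiring of the degrees, and so also on networks that do have communities. Second, Theorem 4.2 shows that the posterior is correct exactly when $\gamma\ge4$, and determines the number of spurious communities below $4$. Third, Proposition 4.3 shows that the global degree prior of Papamichalis and Ruane passes the test for every degree sequence. Table 1 collects the conclusions.

**Table 1.** Number of communities found on a configuration model, with $\xi=(4-\gamma)/(2\gamma+4)$.

| Degree prior | Degrees | MAP partition | Posterior draw |
|---|---|---|---|
| histogram | $\gamma\ge4$ | $1$ | $1$ |
| histogram | $3\le\gamma<4$ | $1$ | $n^{\xi+o(1)}$ |
| histogram | $2<\gamma<3$ | at least $c\log n$ | $n^{\xi+o(1)}$ |
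| uniform | $\gamma>2$ | at least $c\log n$ | not analysed |
| global | any | $1$ | $1$ |

The results are asymptotic statements about the exact objective, and we report no experiments. Appendix A contains all proofs.

## 2 Related work

Peixoto (2017) introduces the evidence studied here, with the uniform and histogram priors. He also notes that the mean histogram under the second prior decays exponentially beyond degrees of order $\sqrt n$. That cutoff is the source of our threshold at $3$. Papamichalis and Ruane (2026) introduce the global prior. They also stress, for planted partitions, that the best labelling and the sum over labellings can switch at different points. We find such a separation on a network with nothing planted.

Consistent estimators of the number of communities under degree correction are given by Wang and Bickel (2017), Ma, Su and Zhang (2021) and Cerqueira et al. (2023). These works assume a growing mean degree. The last is the closest to ours, since it uses a marginal likelihood, but it adds a penalty of order $n\log n$ per community, which overwhelms the effects studied here. We know of no earlier threshold for the unpenalised objective.

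Other causes of spurious groups are known. Hubs in a simple graph have fewer mutual ties than a multigraph model predicts (Peixoto, 2020). Dirichlet process mixtures create extra clusters through the partition prior (Miller and Harrison, 2014). Neither explains our results: the null network is drawn from the multigraph model itself, and Proposition 4.3 holds with the same partition priors.

The proofs use the asymptotics of Hardy and Ramanujan (1918), a weak form of the theorem of Erdős and Lehner (1941), and the representation of random integer partitions by independent multiplicities (Fristedt, 1993). Sharpening a first moment by counting only local optima is an idea from random satisfiability (Dubois and Boufkhad, 1997; Kirousis et al., 1998).

## 3 Model and inference

### 3.1 Notation

The network $A$ is a multigraph on $[n]$, with loops allowed, degrees $k_i\ge1$ and $M=\sum_ik_i=2E$ half-edges. Put $\eta_j=\#\{i:k_i=j\}$ and $N(y)=\#\{i:k_i\ge y\}$.

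A partition $z$ has $K=K(z)$ nonempty, unlabelled communities, and $z_1$ is the partition with one community. Community $r$ has $n_r$ nodes, total degree $e_r$, mean degree $\bar k_r=e_r/n_r$, and $\eta^r_j$ nodes of degree $j$. The block matrix $\mathbf e=\mathbf e(z)$ records the number $e_{rs}$ of edges between communities $r\ne s$, and $e_{rr}$ is twice the number of edges inside $r$.

We write $q(m,\nu)$ for the number of partitions of the integer $m$ into at most $\nu$ parts, with $q(0,\nu)=1$, and $q(m)$ for the number of all partitions of $m$. Put $\kappa=\pi\sqrt{2/3}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for all large $n$.

### 3.2 The evidence and its priors

Up to a factor that does not depend on $z$, the evidence is

$$
p(A\mid z)\propto\frac{P(\mathbf k\mid\mathbf e,z)}{W_K\,\Omega(\mathbf e)},\qquad
\Omega(\mathbf e)=\frac{\prod_re_r!}{\prod_{r<s}e_{rs}!\,\prod_re_{rr}!!},\qquad
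W_K=\binom{E+\binom{K+1}2-1}{E}.
$$

Here $\Omega(\mathbf e)$ counts the matchings of half-edges with block matrix $\mathbf e$, and $W_K$ counts the block matrices. The three degree priors $P(\mathbf k\mid\mathbf e,z)$ are

$$
\text{histogram: }\prod_r\frac{\prod_j\eta^r_j!}{n_r!\,q(e_r,n_r)},\qquad
\text{uniform: }\prod_r\binom{e_r+n_r-1}{e_r}^{-1},\qquad
\text{global: }\prod_i\frac{\eta_{k_i}}n .
$$

The partition prior is $p(z)\propto w(z)\prod_rn_r!$, with either

$$
w(z)=\frac{\alpha^{K-1}n}{\prod_rn_r}\qquad\text{or}\qquad w(z)=\binom{n-1}{K-1}^{-1}.
$$

The first choice is the Chinese restaurant process with fixed $\alpha>0$. With the second, $-\log p(z\mid A)$ is the description length of Peixoto (2017) up to a constant. All results hold for both.

The second weight is at most $n/\prod_rn_r$, because $\prod_rn_r\le(n/K)^K\le\binom nK$. Using $n=\sum_rn_r$, both weights therefore satisfy

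$$
n^{-CK}\le w(z)\le n^{CK},\qquad \sum_{n_1+\dots+n_K=n}w\le K(C\log n)^{K-1}.\tag{1}
$$

### 3.3 Null networks

The *configuration model* is the multigraph given by a uniform perfect matching of the half-edges.

**Assumption 3.1 (Power law with exponent $\gamma>2$).** There is a fixed integer $k_0\ge1$ such that all $k_i\ge k_0$, and

- (D1) $N(y)\le Cny^{1-\gamma}$ for $y\ge1$;
- (D2) $\eta_j\ge cnj^{-\gamma}$ for $k_0\le j\le n^{1/\gamma}/\log n$;
- (D3) $N(j)-N(2j)\ge cnj^{1-\gamma}$ for $k_0\le j\le n^{1/(\gamma-1)}/\log n$.

An example is $k_i=\lfloor k_0(n/i)^{1/(\gamma-1)}\rfloor$, with one degree adjusted for parity. Independent degrees with $\mathbb P(k_i=j)\asymp j^{-\gamma}$ for $j\ge k_0$ satisfy (D2) and (D3) with high probability, by Chernoff's bound. They satisfy (D1) with probability at least $1-\varepsilon$ for some $C=C(\varepsilon)$, because $\sup_yN(y)/\mathbb EN(y)$ exceeds $t$ with probability at most $1/t$ (Daniels, 1945).

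## 4 Theory

All results concern the posterior odds $R(z)=p(z\mid A)/p(z_1\mid A)$. Let $P_z(\mathbf e)=\Omega(\mathbf e)/(M-1)!!$ be the probability that the configuration model gives $z$ the block matrix $\mathbf e$. Under the histogram prior, substitution gives

$$
R(z)=\frac{w(z)}{W_K\,P_z(\mathbf e(z))}\cdot\frac1{H(z)}\cdot\frac{q(M,n)}{\prod_rq(e_r,n_r)},\qquad
H(z)=\prod_j\frac{\eta_j!}{\prod_r\eta^r_j!}.\tag{2}
$$

The factorials $n_r!$ have cancelled, and $H(z)=1$ whenever the community of a node is a function of its degree. The remaining incentive comes from $\log q(M,n)\approx\kappa\sqrt M$. Each half-edge taken out of the main community saves about $\kappa/(2\sqrt M)$ nats.

### 4.1 The estimator

**Theorem 4.1 (Threshold at $3$).** Let Assumption 3.1 hold.

(a) Under the histogram prior with $\gamma\ge3$, if $A$ is the configuration model, then $z_1$ is the unique MAP partition with probability tending to one.

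(b) Under the histogram prior with $2<\gamma<3$, there is $c>0$ such that, for all large $n$ and every multigraph with these degrees, every MAP partition has at least $c\log n$ communities.

(c) Under the uniform prior, the conclusion of (b) holds for every $\gamma>2$.

A node whose degree is much larger than $\sqrt n\log n$ saves more by leaving the main community than it costs to describe separately. The largest degree is about $n^{1/(\gamma-1)}$, so such nodes exist when $\gamma<3$. Their degrees span of order $\log n$ dyadic scales, and one community can describe only a bounded number of scales efficiently.

Part (a) is harder, because the maximiser can also fit the noise in the ties. A plain first moment cannot prove it for $\gamma<4$, since the next theorem shows that the sum of the odds diverges there.

### 4.2 The evidence over partitions

Put

$$
\xi=\frac{4-\gamma}{2\gamma+4},\qquad K_*=n^{\xi}.
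$$

**Theorem 4.2 (Threshold at $4$).** Let Assumption 3.1 hold, with the histogram prior.

(a) If $\gamma\ge4$ and $A$ is the configuration model, then $p(z_1\mid A)\to1$ in probability.

(b) If $2<\gamma<4$, then $p(z_1\mid A)\le\exp(-K_*^2/\log^4n)$ for every multigraph with these degrees. On the configuration model, also $p(z_1\mid A)\ge\exp(-CK_*^2\log n)$ with probability tending to one.

(c) If $2<\gamma<4$ and $A$ is the configuration model, then the posterior probability of the following event tends to one in probability:

$$
K_*(\log n)^{-C}\le K(z)\le CK_*,
$$

and the total degree outside the largest community is within a factor $(\log n)^C$ of $n^{1/2+2\xi}$.

The exponent comes from a balance. A small community costs almost nothing in the sum over partitions if its degrees look like a uniformly random integer partition. The network can supply $K$ such communities with degrees up to $D=(n/K)^{1/\gamma}$, the point where $\eta_j$ falls to about $K$. Each then holds about $D^2$ half-edges, so together they save about

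$$
\Phi(K)=\frac{KD^2}{\sqrt n}=K^2\Big(\frac{K_*}K\Big)^{1+2/\gamma}=K_*^2\Big(\frac K{K_*}\Big)^{1-2/\gamma}\tag{3}
$$

nats. The block matrix costs about $K^2\log n$. The two meet near $K_*$.

At $\gamma=3$, for example, the MAP partition has one community and posterior probability $\exp(-n^{1/5+o(1)})$, while a posterior draw has $n^{1/10+o(1)}$ communities.

### 4.3 A partition-invariant degree prior

**Proposition 4.3.** Under the global prior, for any degree sequence with all $k_i\ge1$, the configuration model satisfies $\mathbb E[1-p(z_1\mid A)]\le C\log n/\sqrt n$.

The failures above therefore come from the dependence of the degree prior on the partition.

**Remark 4.4 (Simple graphs and other edge priors).** If $\sum_ik_i^2=O(M)$, the configuration model is simple with probability bounded away from zero (Janson, 2009). For $\gamma>3$, both theorems thus hold for the uniform simple graph with the given degrees.

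Theorem 4.1(b), Theorem 4.1(c) and the first bound of Theorem 4.2(b) use only that every block matrix has prior mass at least $n^{-CK^2}$. They therefore also hold for a nested prior (Peixoto, 2014) that gives at least this weight to its flat, one-level hierarchy.

## 5 Discussion

Under the histogram prior, a partition that beats $z_1$ need not indicate any structure in the ties when $\gamma<3$. A posterior that rejects $z_1$ need not indicate any when $\gamma<4$. Since the deterministic bounds hold for every wiring, the effect survives a degree-preserving rewiring. Comparing with rewired copies, or refitting with the global prior, is therefore a direct check.

The results have four limits. First, the spurious communities of Theorem 4.2 hold a vanishing share of the ties, and logarithmic factors may hide them at moderate $n$. Second, for $\gamma<3$ we place the number of MAP communities on the configuration model only between $c\log n$ and $CK_*$. Third, the exponent $\xi$ is derived for the flat prior on block matrices, with each unlabelled partition counted once. Fourth, the positive results concern the null network, and we do not prove recovery of planted communities.

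## Appendix A. Supplementary results and proofs

### A.1 Two lemmas on degrees and integer partitions

A *splitting* $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^K)$ is an ordered decomposition of the multiset of degrees into $K$ nonempty multisets. Each splitting arises from exactly $H(z)$ labelled partitions $z$.

**Lemma A.1 (Degree sequences).** Under (D1):

(i) A set of $u$ nodes has total degree at most $Cu(n/u)^{1/(\gamma-1)}$. In particular $n\le M\le Cn$, and every community has $n_r\le Cn\bar k_r^{1-\gamma}$.

(ii) For $D\ge1$, the nodes of degree above $D$ have total degree at most $CnD^{2-\gamma}$. There are at most $Cn^{1/\gamma}$ distinct degrees.

(iii) There are at most $\exp\{CK(n/K)^{1/\gamma}\}$ splittings into $K$ multisets.

*Proof.* The $i$th largest degree is at most $C(n/i)^{1/(\gamma-1)}$, and summing over $i\le u$ gives (i). Summing (D1) over dyadic ranges gives the first claim of (ii). The number of distinct degrees is at most $n^{1/\gamma}+N(n^{1/\gamma})$.

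For (iii), put $D=(n/K)^{1/\gamma}$ and $\phi(y)=(1+y)\log(1+y)-y\log y$. The number of splittings is at most

$$
\prod_j\binom{\eta_j+K}{K}\le\exp\Big\{K\sum_j\phi(\eta_j/K)\Big\}.
$$

Since $\phi$ is concave and increasing, a dyadic range $y\le j<2y$ contributes at most $y\,\phi(C(D/y)^\gamma)$ to the sum. Use $\phi(u)\le1+\log(1+u)$ when $y\le D$, and $\phi(u)\le C\sqrt u$ when $y>D$. As $\gamma>2$, the contributions sum to at most $CD$. ∎

**Lemma A.2 (Integer partitions).** Let $1\le m\le Cn$ and $1\le\nu\le n$, and put $h=\min(\nu,\sqrt m)$.

(i) $q(m)\asymp m^{-1}\exp(\kappa\sqrt m)$. If $\nu\ge2\sqrt m\log n$, then $q(m,\nu)\ge q(m)/2$.

(ii) For $0\le u\le m$,

$$
\sum_{0\le m'\le m-u}q(m',\nu)\le n^C\exp(-cuh/m)\,q(m,\nu).
$$

In particular, $\log q(m,\nu)\ge ch-C\log n$.

(iii) Let $\ell(\mu)$ be the sum of the parts of $\mu$ that are at most $D$. For $0\le\beta<t=\kappa/(2\sqrt m)$,

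$$
\sum_{\mu\vdash m}\exp\{\beta\ell(\mu)\}\le\exp(\kappa\sqrt m)\,(1-\beta/t)^{-D}.
$$

(iv) With $f(m,\nu)=\nu\log(m/\nu^2)+2\nu$,

$$
f(m,\nu)-C\log n\le\log q(m,\nu)\le f(m+\nu^2,\nu)+C\log n.
$$

The same bounds hold for $\tilde q(m,\nu)=\binom{m+\nu-1}{m}/\nu!$.

*Proof.* (i) The first claim is the Hardy–Ramanujan estimate. By conjugation, $q(m,\nu)$ also counts the partitions whose parts are at most $\nu$. Removing the largest part gives

$$
q(m)-q(m,\nu)\le\sum_{\nu<j\le m}q(m-j)\le Cm^2q(m)\exp\{-\kappa\nu/(2\sqrt m)\}.
$$

This is $o(q(m))$, because $\kappa>2$.

(ii) Let $\mathcal E_j$ be independent standard exponential variables, and put $X=\sum_{j\le\nu}j\lfloor\mathcal E_j/(tj)\rfloor$ for $t>0$. Then $\mathbb P(X=m')=q(m',\nu)\exp(-tm')/Z$ for a normalising constant $Z$. By continuity, choose $t$ so that $\mathbb P(X\le m)=1/2$.

With $g=\lfloor h\rfloor$ we have $X\ge t^{-1}\sum_{j\le g}\mathcal E_j-m$. Hence

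$$
\tfrac12\le\mathbb P\Big(\sum_{j\le g}\mathcal E_j\le2tm\Big)\le\frac{(2tm)^g}{g!},
$$

which gives $t\ge ch/m$.

Let $X'$ be built from independent copies $\mathcal E'_j$, and put $L=\log(16\nu)$. With probability at least $3/16$, both $X\le m<X'$ and $\max_j\mathcal E'_j\le L$ hold. Pass from $X$ to $X'$ by replacing one summand at a time. On this event each step increases the sum by at most $L/t$, so one of the first $\nu$ sums lies in $(m-L/t,m]$. Every sum has the law of $X$, and $q(\cdot,\nu)$ is nondecreasing. Therefore

$$
\frac3{16\nu}\le\mathbb P(m-L/t<X\le m)\le\frac{(m+1)\,q(m,\nu)\exp(L-tm)}Z .
$$

Thus $Z\le n^Cq(m,\nu)\exp(-tm)$. The sum in (ii) is at most $Z\exp\{t(m-u)\}$, which proves the bound. The last claim is the case $u=m$.

(iii) The sum is at most

$$
\mathrm e^{tm}\prod_{j\le D}\big(1-\mathrm e^{-(t-\beta)j}\big)^{-1}\prod_{j>D}\big(1-\mathrm e^{-tj}\big)^{-1}.
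$$

Concavity gives $1-\mathrm e^{-(t-\beta)j}\ge(1-\beta/t)(1-\mathrm e^{-tj})$. Also $-\sum_j\log(1-\mathrm e^{-tj})=\sum_l1/\{l(\mathrm e^{tl}-1)\}\le\pi^2/(6t)$, and $tm+\pi^2/(6t)=\kappa\sqrt m$.

(iv) A partition padded with zeros has at most $\nu!$ orderings. After adding $(\nu-1,\dots,1,0)$ it has exactly $\nu!$. Hence $\tilde q(m,\nu)\le q(m,\nu)\le\tilde q(m+\binom\nu2,\nu)$. All three lie between $m^{\nu-1}/\{\nu!(\nu-1)!\}$ and $(m+\nu^2)^{\nu-1}/\{\nu!(\nu-1)!\}$. Apply Stirling's formula. ∎

### A.2 Two lemmas on the expected odds

In this subsection $A$ is the configuration model and the degree prior is the histogram prior. Let $\mathcal A_z$ be any events. Conditioning on $\mathbf e(z)$ cancels $P_z$ in (2), and grouping by splittings cancels $H$. Summing over labelled partitions with $K$ communities gives

$$
\mathbb E\sum_zR(z)\mathbf 1_{\mathcal A_z}
=\sum_{\mathbf n,\mathbf e}\frac{w(\mathbf n)}{W_K}\,\frac{q(M,n)}{\prod_rq(e_r,n_r)}\sum_{\boldsymbol\lambda}\rho(\boldsymbol\lambda,\mathbf e).\tag{4}
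$$

Here $\mathbf n=(n_r)$, and $\boldsymbol\lambda$ runs over the splittings with sizes $n_r$ and sums $e_r$. The number $\rho\le1$ is the average of $\mathbb P(\mathcal A_z\mid\mathbf e(z)=\mathbf e)$ over the partitions with splitting $\boldsymbol\lambda$.

Call a community *wide* if $n_r\ge2\sqrt{e_r}\log n$, and *narrow* otherwise. If $K\le\sqrt n$, a wide community exists, since otherwise $n\le2\sqrt{KM}\log n$. The wide community of largest total degree is the *core*, with ties broken by a fixed rule. The other communities are *satellites*. We give the core label $1$, so that each partition has $(K-1)!$ labellings. Put

$$
D=(n/K)^{1/\gamma},\qquad h_r=\min(n_r,\sqrt{e_r}),\qquad v=M-e_1,
$$

$$
\theta=\frac{\kappa}{\sqrt M+\sqrt{e_1}}\asymp n^{-1/2},\qquad x=\theta v=\kappa(\sqrt M-\sqrt{e_1}).
$$

Lemma A.2(i) gives

$$
q(M,n)/q(e_1,n_1)\le C\mathrm e^{x}.\tag{5}
$$

Let $g_r$ be the total degree of the nodes of community $r$ whose degree exceeds $D$. Then $\sum_rg_r\le CKD^2$ by Lemma A.1(ii). Since $e_r\le Dn_r+g_r$,

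$$
e_r\le h_r^2+Dh_r+g_r\quad\text{always},\qquad e_r\le2Dh_r\log n+g_r\quad\text{if }r\text{ is narrow}.\tag{6}
$$

Call $z$ *regular* if $2\le K\le n^{1/3}$ and

$$
\sum_{r\ge2}h_r\le C_1KD,\tag{7}
$$

where $C_1$ is a large constant fixed in the next proof. By (6), regular partitions satisfy $v\le CK^2D^2$.

**Lemma A.3 (Reduction to regular partitions).**

(i) The expected sum of $R(z)$ over all $z\ne z_1$ that are not regular tends to zero.

(ii) There is $c_0>0$ such that, for every $K$ and $\beta\ge0$,

$$
\mathbb E\sum_{\substack{z\text{ regular}\\K(z)=K}}R(z)\,\mathrm e^{\beta x}\,\mathbf 1_{\mathcal A_z}
\le Cn^{-2c_0K^2}\max_{\mathbf n,\mathbf e}\ \mathrm e^{(1+\beta)x}\,\frac{\sum_{\boldsymbol\lambda}\rho(\boldsymbol\lambda,\mathbf e)}{\prod_{r\ge2}q(e_r,n_r)}.
$$

The maximum is over pairs that arise from regular partitions, and the last fraction is at most $1$.

*Proof.* A splitting is determined by $\lambda^2,\dots,\lambda^K$. For given $(\mathbf n,\mathbf e)$ there are thus at most $\prod_{r\ge2}q(e_r,n_r)$ splittings. Put $K_1=\sqrt{n/\log n}$.

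*Step 1: $K>K_1$.* By (1) and (4), the expected odds of the partitions with $K$ communities are at most

$$
q(M)\,\frac{K(C\log n)^{K-1}}{K!}\le\exp\big(C\sqrt n-\tfrac14K\log n\big).
$$

The sum over $K>K_1$ tends to zero.

*Step 2: $K\le K_1$ and (7) fails.* For a wide satellite, $e_r\le e_1$ gives $\theta e_r\le\kappa h_r/2$, while $\log q(e_r,n_r)\ge\kappa h_r-C\log n$.

For a narrow satellite, (6) and $\theta D\log n\to0$ give $\theta e_r\le o(h_r)+\theta g_r$, while $\log q(e_r,n_r)\ge ch_r-C\log n$.

Moreover $\theta\sum_rg_r\le KD$ and $\log n\le D$. By (5),

$$
\log\frac{q(M,n)}{\prod_rq(e_r,n_r)}\le CKD-c\sum_{r\ge2}h_r .
$$

Insert this in (4), and use (1) and Lemma A.1(iii). For large $C_1$ the result is at most $\exp(-KD)\le\exp(-n^{1/\gamma})$. The sum over $K$ tends to zero.

*Step 3: $K\le K_1$ and (7) holds.* By Markov's inequality, at least $\lfloor K/2\rfloor$ satellites have $h_r\le CD$ and $g_r\le CD^2$. By (6) they have $e_r\le CD^2$.

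A block matrix is a weak composition of $E$ into $b=\binom{K+1}2$ cells. Any $\lfloor K/2\rfloor$ rows meet $b'$ cells, where $b/3\le b'<b$. The fraction of matrices with prescribed values in these cells is at most

$$
\binom{E+b-b'-1}{E}\Big/\binom{E+b-1}{E}\le(b/E)^{b'}.
$$

At most $\{C(KD^2+b)/b\}^{b'}$ choices of values have total at most $CKD^2$. Also $KD^2/n\le(K^2/n)^{1-2/\gamma}$ and $K^2/n\le1/\log n$. The fraction of matrices compatible with (7) is therefore at most

$$
2^K\{C(KD^2+K^2)/n\}^{b/3}\le2^K(K^2/n)^{cK^2}.
$$

Combine this with (1) and $K\log(n/K^2)\ge c\log n$. The total of $w/W_K$ over the pairs $(\mathbf n,\mathbf e)$ that occur is then at most $(K^2/n)^{cK^2}$, with a smaller $c$.

For $K>n^{1/3}$ this is at most $\exp(-n^{2/3})$, whereas $x\le C\sqrt n$. That completes (i). For $K\le n^{1/3}$ it is at most $n^{-2c_0K^2}$, and (4) and (5) give (ii). ∎

**Lemma A.4 (Upper bounds on the odds).**

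(i) If $\gamma\ge4$, then $\mathbb E\sum_{z\ne z_1}R(z)\to0$.

(ii) If $2<\gamma<4$, there is $C_2$ such that $\mathbb E\sum_{K(z)>C_2K_*}R(z)\to0$. For $K\le C_2K_*$,

$$
\mathbb E\sum_{\substack{z\text{ regular}\\K(z)=K}}R(z)\,\mathrm e^{x/10}\le\exp\{C\Phi(K)\log n\}.
$$

*Proof.* (i) Here $D^2\le\sqrt n$, so $x\le CK^2$ for regular partitions. Lemma A.3 bounds the expectation by $o(1)+\sum_{K\ge2}Cn^{-2c_0K^2}\exp(CK^2)$, which tends to zero.

(ii) By (6) and (7), every splitting of a regular partition satisfies

$$
v\le CKD^2\log n+\sum_{r\ge2\text{ wide}}\ell(\lambda^r).
$$

A wide satellite has $e_r\le\min(e_1,M/2)$. With $t_r=\kappa/(2\sqrt{e_r})$, it follows that

$$
\frac{1.1\,\theta}{t_r}=\frac{2.2\sqrt{e_r}}{\sqrt M+\sqrt{e_1}}\le\min\Big(0.92,\frac{Ch_r}{\sqrt n}\Big).
$$

Parts (i) and (iii) of Lemma A.2 now give

$$
\frac1{q(e_r,n_r)}\sum_{\mu\vdash e_r}\exp\{1.1\,\theta\,\ell(\mu)\}\le Cn\exp(CDh_r/\sqrt n).
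$$

Multiply over the wide satellites, use (7), and apply Lemma A.3(ii) with $\beta=1/10$. For every $K$, the displayed expectation is at most

$$
\exp\{(C\Phi(K)+CK-2c_0K^2)\log n\}.
$$

By (3), this is at most $n^{-c_0K^2}$ for $K>C_2K_*$ when $C_2$ is large. Together with Lemma A.3(i), this gives the first claim. For $K\le C_2K_*$ we have $K\le C\Phi(K)$, which gives the second. ∎

### A.3 Proof of Theorem 4.1(a)

A MAP partition has $R(z)\ge1$. For $\gamma\ge4$, the claim follows from Lemma A.4(i) and Markov's inequality.

Let $3\le\gamma<4$. By Lemmas A.3(i) and A.4(ii), it suffices to exclude regular partitions with $K\le C_2K_*\le C_2n^{1/10}$. For such a partition let $S$ be the union of the satellites, and put $s=|S|$. Then

$$
s\le v\le CK^2(n/K)^{2/3}\le Cn^{4/5}.
$$

By Lemma A.1(i), any $u$ nodes have total degree at most $C\sqrt{nu}$. Consequently,

$$
x\le C\sqrt s,\qquad\text{and a set of total degree at least }v/2\text{ has at least }cx^2\text{ nodes}.\tag{8}
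$$

*Step 1: few edges lie inside $S$.* A fixed set of $u$ nodes with total degree $y\le M/2$ spans at least $m$ edges with probability at most

$$
\frac{(y^2/2)^m}{m!\,(M/2)^m}\le(Cu/m)^m.
$$

For $m=\lceil u\log n\rceil$ this is at most $n^{-2u}$. Let $a_r=e_r-e_{r1}$ be the number of half-edges of satellite $r$ that are matched inside $S$. A union bound shows that, with probability tending to one, all the partitions under consideration satisfy

$$
\sum_{r\ge2}a_r\le2s\log n.\tag{9}
$$

*Step 2: a condition for local optimality.* Put $J=(n/s)^{1/\gamma}/\log n$. Suppose that a node of satellite $r$ has degree $j\le J$ and sends all its edges to the core. Let $z'$ be obtained by moving it to the core. By (2),

$$
\frac{R(z')}{R(z)}=\frac{w(z')W_{K(z)}}{w(z)W_{K(z')}}\cdot\frac{\Omega(\mathbf e(z))}{\Omega(\mathbf e(z'))}\cdot\frac{q(e_r,n_r)}{q(e_r-j,n_r-1)}\cdot\frac{q(e_1,n_1)}{q(e_1+j,n_1+1)}\cdot\frac{\eta^1_j+1}{\eta^r_j}.
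$$

The first factor is at least $c$, including when the satellite disappears. For the second, the move lowers $e_r$ and $e_{r1}$ by $j$, raises $e_1$ by $j$, and raises $e_{11}\ge M-2v$ by $2j$. So this factor is at least $(1-2v/M)^j\ge c$, because $Jv\le Cn/\log n$.

The third factor is at least $1$. The fourth is at least $c$ by Lemma A.2(i), since $j\le\sqrt n$ and $e_1\ge M/2$. By (D2), $\eta_j\ge cs\log^\gamma n$, so the fifth is at least $c\log^\gamma n-1$.

Thus $R(z')>R(z)$. In a MAP partition, every node of $S$ with degree at most $J$ therefore has a half-edge matched inside $S$.

*Step 3: the probability of this condition.* Put

$$
y_r=\min\Big(J,\ \bar k_r,\ \frac{e_r}{2a_r}\Big),
$$

and let $\tau(\lambda^r)$ be the number of entries of $\lambda^r$ that are at most $y_r$.

Given $\mathbf e(z)=\mathbf e$, the law of the matching is invariant under permutations of the half-edges within each community. So the half-edges of satellite $r$ matched inside $S$ form a uniform subset of size $a_r$, independently for different $r$. Take a union bound over the choice of one half-edge at each node of degree at most $y_r$. The condition of Step 2 has conditional probability at most

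$$
\prod_{r\ge2}(y_ra_r/e_r)^{\tau(\lambda^r)}\le\prod_{r\ge2}2^{-\tau(\lambda^r)}.
$$

Define

$$
F_r=\frac1{q(e_r,n_r)}\sum_\mu2^{-\tau(\mu)}\le1,
$$

where $\mu$ runs over multisets of size $n_r$ and sum $e_r$ whose values occur in the degree sequence. Apply Lemma A.3(ii) with $\mathcal A_z$ the event that (9) and the condition of Step 2 hold. Since $\sum_{K\ge2}n^{-c_0K^2}\to0$, the theorem follows once we show that (9) implies

$$
\mathrm e^x\prod_{r\ge2}F_r\le n^{c_0K^2}.\tag{10}
$$

*Step 4: two bounds on $F_r$.* Put $\omega_r=h_ry_r/\bar k_r\le n_r$. Let $V=Cn^{1/\gamma}$, with $C\ge1$, bound the number of distinct degrees. We claim

$$
F_r\le n^C\exp(-c\,\omega_r/\log n),\qquad\text{and}\qquad F_r\le n^C\exp(-cn_r)\quad\text{if }\bar k_r\ge2V.\tag{11}
$$

For the first bound, let $T=\varepsilon\omega_r/\log n\le n_r/2$, with $\varepsilon$ a small constant. Multisets with $\tau(\mu)>T$ contribute at most $2^{-T}$.

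Encode a multiset with $\tau(\mu)\le T$ as follows. List its entries that are at most $y_r$, for which there are at most $n^T$ possibilities. Then subtract $\lfloor y_r\rfloor+1$ from every other entry. This leaves a partition with at most $n_r$ parts and sum at most $e_r-y_rn_r/2$. The encoding is injective. By Lemma A.2(ii), these multisets contribute at most $n^C\exp\{(\varepsilon-c)\omega_r\}$. Taking $\varepsilon<c$ proves the first bound.

For the second, replace each entry by its rank among the distinct degrees. This is injective and leaves a sum of at most $n_rV\le e_r/2$. Lemma A.2(ii) gives $F_r\le n^C\exp(-ch_r)$. Finally, $n_r\le Cn\bar k_r^{1-\gamma}\le C\bar k_r$, so $h_r\ge cn_r$.

*Step 5: proof of (10).* There is nothing to prove if $x\le c_0K^2\log n$. Otherwise $x\to\infty$ and $n^{CK}\le\exp(Cx)$. Let $\psi_r$ be the largest applicable exponent in (11), so that $F_r\le n^C\exp(-\psi_r)$. It suffices to show that $x^{-1}\sum_{r\ge2}\psi_r\to\infty$ uniformly.

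Suppose first that $s\le n^{1/7}$. The satellites with $\bar k_r<2V$ have total degree at most $2Vs=o(\sqrt n)=o(v)$. By (8), the others contain at least $cx^2$ nodes. Hence $\sum_r\psi_r\ge cx^2$, as required.

Now let $s>n^{1/7}$. Consider any family of satellites that contains at least $s/\Lambda$ nodes and has all mean degrees at least $d$, where $1\le\Lambda\le(\log n)^C$ and $d\ge1$. Discard its members with

$$
\bar k_r>4\Lambda v/s\qquad\text{or}\qquad a_r>8\Lambda n_r\log n .
$$

By (9), at least $s/(2\Lambda)$ nodes remain. Each remaining satellite has

$$
\omega_r\ge\frac{c\,h_r\min(1,J/\bar k_r)}{\Lambda\log n}.
$$

There are three cases.

- If $\bar k_r\ge2V$, then $\psi_r\ge cn_r$.
- If $\bar k_r<2V$ and $h_r=n_r$, then $J/\bar k_r\ge cs^{-1/3}/\log n$. Hence $\psi_r\ge cn_rs^{-1/3}/(\Lambda\log^3n)$.
- If $h_r=\sqrt{n_r\bar k_r}$, then $\psi_r\ge c\sqrt{n_r}\min(\bar k_r^{1/2},J\bar k_r^{-1/2})/(\Lambda\log^2n)$.

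In the third case $\bar k_r\le C\Lambda(n/s)^{1/(\gamma-1)}$. Also $n/s\ge cn^{1/5}$, and $1/\gamma-1/(2\gamma-2)\ge1/12$ on $[3,4]$. It follows that $J\bar k_r^{-1/2}\ge n^{1/70}$.

Use $s^{1/6}>n^{1/42}$ in the first two cases and $\sqrt{n_r}\ge n_r/\sqrt s$ in the third. In every case,

$$
\psi_r\ge\frac{c\,n_r}{\sqrt s}\cdot\frac{\min(\sqrt d,n^{1/70})}{\Lambda\log^2n},
\qquad\text{so}\qquad
\sum_r\psi_r\ge c\sqrt s\,\frac{\min(\sqrt d,n^{1/70})}{\Lambda^2\log^2n}.\tag{12}
$$

If $x\le\sqrt s/\log^3n$, take all satellites, with $\Lambda=d=1$. Then (12) gives $\sum_r\psi_r\ge cx\log n$.

If $x>\sqrt s/\log^3n$, take the satellites with mean degree at least $d=v/(2s)$. They have total degree at least $v/2$, so (8) allows $\Lambda=C\log^6n$. Moreover $d\ge c\sqrt{n/s}/\log^3n\ge n^{1/11}$. Then (12) and (8) give $\sum_r\psi_r\ge xn^{1/80}$. This proves (10). ∎

### A.4 Proof of Theorem 4.1(b) and (c)

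Under the uniform prior, (2) holds with $\tilde q$ in place of $q$ and with $H=1$. We treat both priors together and write $q$ for either function.

Let $z$ be a MAP partition. We may assume $K\le\log n$. Split off from community $r$ a proper subset $U$ with $u\ge1$ nodes and total degree $e_U$. Suppose that $U$ is a single node, or consists of all the nodes of $r$ with degrees in an interval.

Refinement cannot increase $P_z(\mathbf e(z))$, because the finer block matrix determines the coarser one. The factor $H$ grows by a factor of at most $n$ in the first case and is unchanged in the second. Also $W_{K+1}\le n^{CK^2}$. So (1), (2) and the optimality of $z$ give

$$
\log\frac{q(e_r,n_r)}{q(e_r-e_U,n_r-u)\,q(e_U,u)}\le C\log^3n.\tag{13}
$$

Choose $\delta>0$ so that $\sigma=(1-2\delta)/(\gamma-1)>5\delta$. In (b) also require $\sigma>1/2$, which is possible because $\gamma<3$. In this subsection $D$ ranges over the powers of two with

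$$
n^\delta\le nD^{1-\gamma}\le n^{2\delta}.
$$

There are at least $c\log n$ of them. Each satisfies $D\ge n^\sigma$ and lies in the range of (D3).

*Step 1: a community containing a node of degree $j\ge D$ has $\bar k_r\ge D/\log^4n$.* This is clear if $n_r=1$. Otherwise apply (13) to that node, noting that $q(j,1)=1$.

Under the histogram prior, Lemma A.2(ii) gives $j\le C\max(\bar k_r,\sqrt{e_r})\log^3n$. Since $\sqrt{e_r}\le\sqrt M$ and $\sigma>1/2$, the claim follows.

Under the uniform prior,

$$
\tilde q(e_r-j,n_r-1)\le n_r\Big(1+\frac{n_r-1}{e_r}\Big)^{-j}\tilde q(e_r,n_r),
$$

which gives $j\le C\bar k_r\log^3n$, and the claim again follows.

By Lemma A.1(i), such a community has $n_r\le n^{2\delta+o(1)}$. In particular $n_r^2\le\min(\bar k_r,D)$.

*Step 2: how many nodes of one scale a community can hold.* Let $U$ be the set of nodes of community $r$ with degrees in $[D,2D)$. Put $u=|U|$ and $y=D/\bar k_r$. We claim

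$$
u\le C\log^3n+Cn_r\,y\,\mathrm e^{-y}.\tag{14}
$$

This is trivial for $u=0$. It holds for $u=n_r$, since then $1/2<y\le1$.

Let $0<u<n_r$. The function $f(m,\nu)=\nu\log(m/\nu)-\nu\log\nu+2\nu$ is jointly concave, with gradient $(\nu/m,\ \log(m/\nu^2))$. Using $uD\le e_U\le2uD$ and Step 1,

$$
f(e_r,n_r)-f(e_r-e_U+n_r^2,\,n_r-u)\ge uy-1+u\log(\bar k_r/n_r),
$$

$$
f(e_U+u^2,u)\le u\log(3D/u)+2u.
$$

Lemma A.2(iv) and (13) therefore give

$$
u\log\frac{u}{3\mathrm e^2\,n_r\,y\,\mathrm e^{-y}}\le C\log^3n.
$$

Either the logarithm is at most $1$, or $u\le C\log^3n$. This proves (14).

*Step 3: summing over scales.* Sum (14) over the communities. Use (D3) on the left and $n_r\le CnD^{1-\gamma}y^{\gamma-1}$ on the right. The terms $C\log^3n$ are negligible against $nD^{1-\gamma}\ge n^\delta$, so

$$
c\le\sum_{r=1}^K(D/\bar k_r)^\gamma\exp(-D/\bar k_r).
$$

Now sum over $D$. Since $\sup_{y>0}\sum_{i\in\mathbb Z}(2^iy)^\gamma\exp(-2^iy)<\infty$, we obtain $c\log n\le CK$. ∎

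### A.5 Proof of Theorem 4.2

Since $1/p(z_1\mid A)=\sum_zR(z)$, part (a) follows from Lemma A.4(i).

*(b)* The second bound follows from Lemmas A.3(i) and A.4(ii), equation (3) and Markov's inequality. For the first we construct many partitions with $B+1$ communities. Put

$$
B=\lfloor K_*/\log^3n\rfloor,\qquad D_0=\varepsilon(n/B)^{1/\gamma},\qquad t=3\log n/D_0,
$$

where $\varepsilon$ is a small constant.

Let $\mathbb Q$ be the law of the random integer partition $\mu$ in which part $j$ has multiplicity $m_j=\lfloor\mathcal E_j/(tj)\rfloor$. Then $\mathbb Q(\mu)$ depends only on the sum $|\mu|$, so $\mathbb Q(\mu)\le1/q(|\mu|)$. Let $\mathcal G$ be the set of $\mu$ with

$$
m_j=0\ \text{ for }j<k_0,\qquad jm_j\le D_0\ \text{ for all }j,\qquad|\mu|\ge ct^{-2}.
$$

The first condition has probability at least $n^{-C}$. Given it, the second fails with probability at most $\sum_j\exp\{-t\max(j,D_0)\}=o(1)$. The third holds with probability tending to one for small $c$, because each $j\in[1/(2t),1/t]$ is present independently with probability at least $1/\mathrm e$. Hence

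$$
\sum_{\mu\in\mathcal G}\frac1{q(|\mu|)}\ge\mathbb Q(\mathcal G)\ge n^{-C}.\tag{15}
$$

Any $B$ members of $\mathcal G$ use only values $k_0\le j\le D_0$. By (D2), for small $\varepsilon$ the number of times they use the value $j$ is at most

$$
BD_0/j\le\varepsilon^\gamma nj^{-\gamma}\le\eta_j/2.
$$

So every element of $\mathcal G^B$ occurs as $(\lambda^2,\dots,\lambda^{B+1})$ in a splitting. Such a splitting has $M-e_1\ge cBt^{-2}$, and Lemma A.2(i) gives

$$
q(M,n)/q(e_1,n_1)\ge n^{-C}\exp\{c\,\Phi(B)/\log^2n\}.
$$

Sum (2) over the labelled partitions with these splittings, and divide by $(B+1)!$. Use $P_z\le1$, (1), (15) and $W_{B+1}\le n^{CB^2}$. For every $A$,

$$
\log\sum_zR(z)\ge\frac{c\,\Phi(B)}{\log^2n}-CB^2\log n .
$$

By (3) and $\gamma<4$, we have $\Phi(B)\ge B^2(\log n)^{9/2}$. The right side is therefore at least $K_*^2/\log^4n$.

*(c)* By (b), a set of partitions has vanishing expected posterior probability if its expected total odds are $O(\exp\{K_*^2/\log^5n\})$. This applies to each of the following sets.

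- The partition $z_1$, the partitions that are not regular, and those with $K>C_2K_*$, by Lemmas A.3(i) and A.4(ii).
- Regular partitions with $K\le K_*(\log n)^{-C}$ for large $C$, by Lemma A.4(ii) and (3).
- Regular partitions with $x\le K_*^2/\log^5n$, by Lemma A.3(ii).
- Regular partitions with $K\le C_2K_*$ and $x\ge CK_*^2\log n$ for large $C$, by the factor $\mathrm e^{x/10}$ in Lemma A.4(ii).

On the remaining partitions, $K$ lies in the stated range, and $v\asymp x\sqrt n$ is within a factor $(\log n)^C$ of $n^{1/2+2\xi}$. Since $\xi<1/4$, we have $v=o(n)$, so the core is the largest community. ∎

### A.6 Proof of Proposition 4.3

Under the global prior the degree factor cancels, and

$$
R(z)=\frac{p(z)}{p(z_1)}\cdot\frac1{W_K\,P_z(\mathbf e(z))}.
$$

The expectation of the second factor is the fraction of block matrices with row sums $(e_r)$. Put $b=\binom{K+1}2$. A matrix with given row sums is determined by its $b-K$ off-diagonal entries, whose total is at most $E$. The fraction is therefore at most

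$$
\binom{E+b-K}{E}\Big/W_K\le\min(1,b/E)^{K-1}.
$$

By (1), the ratios $p(z)/p(z_1)$ over partitions with $K$ communities sum to at most $(C\log n)^{K-1}/(K-1)!$. Since $E\ge n/2$,

$$
\mathbb E\sum_{z\ne z_1}R(z)\le\sum_{K\ge2}\Big\{C\log n\cdot\min\Big(\frac1K,\frac Kn\Big)\Big\}^{K-1}\le\frac{C\log n}{\sqrt n}.
$$

Finally, $1-p(z_1\mid A)\le\sum_{z\ne z_1}R(z)$. ∎
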